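# On Minimal Semidefinite Representations of Extreme Singular Values

Claude

*Autonomous unpublished manuscript*

This paper determines the smallest linear matrix inequality, with any number of auxiliary variables, which describes the largest singular value of a matrix, or the sum of all its singular values. For real $m$ by $n$ matrices with $m\ge n\ge2$ the minimal order is in both cases
$$\min_{g=1,2,\ldots}\big(gn+\lceil m/g\rceil\big),$$
except for 3 by 2 matrices, where it is 4. Apart from this exception, the classical inequalities of order $m+n$ are therefore minimal exactly when $m\le 2n+1$. If auxiliary variables are not allowed, the minimal order for the largest singular value is $m+n$ for all $m\ge n\ge2$. For complex matrices and Hermitian inequalities the displayed formula holds without exception. For the sum of an intermediate number of largest singular values, upper and lower bounds are given.

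*Keywords:* singular value, nuclear norm, linear matrix inequality, positive semidefinite rank.

## 1. Introduction

This paper is concerned with the cost of converting a singular value problem into a symmetric eigenvalue problem. Let $A\in\mathbb R^{m\times n}$, where $m\ge n$, and let $f_\kappa(A)$ be the sum of the $\kappa$ largest singular values of $A$. The spectral norm $f_1$ is basic in robust control, and the nuclear norm $f_n$ in low rank optimization.

Qi and Womersley [12] observed that each of the two usual reductions to a symmetric matrix has a defect. The matrix $A^TA$ is small, but it is not affine in $A$. The matrix
$$\begin{bmatrix}0&A\\A^T&0\end{bmatrix}\tag{1.1}$$
is affine in $A$, but it has order $m+n$. They responded by studying $f_\kappa$ directly. Semidefinite programming, however, needs an affine symmetric description. The standard ones, namely (1.1) for $f_1$ and its dual for $f_n$ [6], have order $m+n$. We ask how much of this increase in dimension is necessary.

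A *representation of order $k$* of a norm $f$ is an affine map $L$ from $\mathbb R^{m\times n}\times\mathbb R^\ell$ to the real symmetric $k$ by $k$ matrices such that
$$f(A)\le1\iff L(A,y)\succeq0\ \text{ for some }y\in\mathbb R^\ell .$$
There is no restriction on $\ell$. The representation is *direct* if $\ell=0$. Several inequalities count as one block diagonal inequality, and linear equations can be eliminated at no cost. Any formula $f(A)=\min_y\lambda_{\max}(M(A,y))$ with $M$ affine gives the representation $L=I-M$. We write $\operatorname{ord}(f)$ for the least possible order. It is the positive semidefinite rank of the unit ball of $f$ in the sense of Gouveia, Parrilo and Thomas [7].

Few exact values of this quantity are known for non-polyhedral sets. The general lower bounds use the dimension, the length of a chain of faces, or the degree of the boundary (see [4], [5] and [7]). For the spectral norm of a square matrix the best of these gives about $\sqrt2\,n$, against the upper bound $2n$. Minimal direct representations have been studied by Kummer [8] for the Euclidean ball, and by Saunderson, Parrilo and Willsky [13] for convex hulls of orthogonal groups and their polars. Recently Li and Shu [10] settled the case of the Euclidean ball, that is $n=1$. For $m\ge2$ its minimal order is $\lceil2\sqrt{m-1}\,\rceil$, and its minimal direct order is $m$.

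We settle all remaining dimensions for $f_1$ and $f_n$. Let
$$\nu(m,n)=\min_{g=1,2,\ldots}\big(gn+\lceil m/g\rceil\big).\tag{1.2}$$
The main result, Theorem 4.3, is that
$$\operatorname{ord}(f_1)=\operatorname{ord}(f_n)=\nu(m,n)\qquad\text{if } m\ge n\ge2\text{ and }(m,n)\ne(3,2).$$
In particular the order $2n$ cannot be reduced for square matrices, while for very tall matrices the minimal order is asymptotic to $2\sqrt{mn}$.

In Section 2 we give the representations which attain these orders, and show that (1.1) is a minimal direct representation of $f_1$ when $n\ge2$. In Section 3 we measure the curvature of the unit ball along a whole chain of faces. This gives a lower bound which is within one of (1.2). In Section 4 two rigidity arguments remove the last unit, and complex matrices are treated. In Section 5 we bound $\operatorname{ord}(f_\kappa)$ for $1<\kappa<n$, where we do not obtain the exact value.

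Several ingredients come from earlier work. The passage from a representation to a factorization is due to [7], and smooth semialgebraic selections are used to study representations by Scheiderer [14]. Splitting a factorization along a face is the block triangular argument of [3, Theorem 2.10] and [9, Lemma 13]. Comparing ranks of Hessians is the method of Mignon and Ressayre [11] for determinantal representations. When $n=1$ our two dimension counts yield the bounds of [10].

Throughout, $S_k$ is the space of real symmetric $k$ by $k$ matrices and $S_k^+$ is its positive semidefinite cone. We use $\langle A,B\rangle=\operatorname{tr}(AB^T)$, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Recall that $\langle P,Q\rangle=0$ implies $PQ=0$ for $P,Q\in S_k^+$. The *compression* of a symmetric matrix to a subspace is the restriction of its quadratic form to that subspace. Let
$$K_\kappa=\{A: f_\kappa(A)\le1\},\qquad \Phi_\kappa=\{W: f_1(W)\le1,\ f_n(W)\le\kappa\}.$$
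The max characterization [12, Theorem 3.2], whose proof is unchanged when $f_n(W)=\kappa$ is relaxed to an inequality, states that
$$f_\kappa(A)=\max\{\langle W,A\rangle: W\in\Phi_\kappa\}.\tag{1.3}$$
Thus $\Phi_\kappa$ is the polar of $K_\kappa$. Note that $\Phi_n=K_1$ and $\Phi_1=K_n$.

## 2. Representations of the extreme sums

Fix a positive integer $g$ and let $q=\lceil m/g\rceil$. Append zero rows to $A$ so that it has $gq$ rows, cut it into blocks $A_1,\ldots,A_g\in\mathbb R^{q\times n}$, and let
$$X=[\,A_1\ \cdots\ A_g\,]\in\mathbb R^{q\times gn}.$$
For $Y\in S_{gn}$ let $\tau(Y)$ be the sum of the $g$ diagonal $n$ by $n$ blocks of $Y$. Then $\tau(X^TX)=A^TA$. The following Schur complement construction is a matrix version of the known one for the Euclidean ball (see [10]).

**Proposition 2.1.** *For any real $t$,*

(a) *$f_1(A)\le t$ if and only if there is $Y\in S_{gn}$ with*
$$\begin{bmatrix}tI_q&X\\X^T&Y\end{bmatrix}\succeq0,\qquad \tau(Y)=tI_n;$$

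(b) *$f_n(A)\le t$ if and only if there are $Y\in S_q$ and $Z\in S_n$ with*
$$\begin{bmatrix}Y&X\\X^T&I_g\otimes Z\end{bmatrix}\succeq0,\qquad \operatorname{tr}Y+\operatorname{tr}Z=2t .$$

*Hence $\operatorname{ord}(f_1)$ and $\operatorname{ord}(f_n)$ are at most $\nu(m,n)$.*

**Proof.** We may assume that $t>0$, the other cases being immediate. The inequality in (a) says that $Y\succeq X^TX/t$, and applying $\tau$ gives $t^2I_n\succeq A^TA$. Conversely, if this holds, obtain $Y$ by adding $tI_n-A^TA/t$ to the first diagonal block of $X^TX/t$.

In (b) let $Z_\epsilon=Z+\epsilon I_n$ with $\epsilon>0$. The inequality gives
$$\operatorname{tr}Y\ge\operatorname{tr}\big(X(I_g\otimes Z_\epsilon^{-1})X^T\big)=\operatorname{tr}(AZ_\epsilon^{-1}A^T).$$
By the Cauchy–Schwarz inequality, $\operatorname{tr}(AZ_\epsilon^{-1}A^T)+\operatorname{tr}Z_\epsilon\ge2f_n(A)$. Letting $\epsilon\downarrow0$ gives $f_n(A)\le t$. Conversely, take $Z=(A^TA)^{1/2}$ and $Y=X(I_g\otimes Z^\dagger)X^T+cI_q$, where $Z^\dagger$ is the pseudoinverse and $c=2(t-f_n(A))/q$. □

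After a congruence, part (a) reads
$$f_1(A)=\min\left\{\lambda_{\max}\begin{bmatrix}0&\sqrt g\,X\\ \sqrt g\,X^T&Y\end{bmatrix}:\ \tau(Y)=0\right\}.$$
For $g=1$ the matrix here is (1.1).

**Remark 2.2.** We have $\nu(3,2)=5$, but order 4 is possible. Every 3 by 2 matrix with orthonormal columns extends to a rotation, and rotations are quadratic functions of unit quaternions (see [13]). So there is a linear map $\pi:S_4\to\mathbb R^{3\times2}$ for which the matrices $\pi(xx^T)$ with $\|x\|=1$ are exactly the extreme points of $K_1$. Hence
$$K_1=\{\pi(Y):Y\in S_4^+,\ \operatorname{tr}Y=1\},\qquad f_2(A)=\lambda_{\max}(\pi^*(A)).$$

For $f_1$ these savings depend on the auxiliary variables.

**Theorem 2.3.** *If $m\ge n\ge2$, then the minimal order of a direct representation of $f_1$ is $m+n$.*

**Proof.** The order $m+n$ is attained by (1.1). Let $L$ be any direct representation. Since 0 is interior to $K_1$, the kernel of $L(0)$ lies in the kernel of every $L(A)$. After deleting it and making a congruence, $L(A)=I_k-M(A)$ with $M$ linear.

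Define a quadratic map $\phi:\mathbb R^k\to\mathbb R^{m\times n}$ by $\langle\phi(x),A\rangle=x^TM(A)x$. For unit $x$, (1.3) gives $\|\phi(x)\|\le f_n(\phi(x))\le1$. If $u$ and $v$ are unit vectors then $uv^T$ is on the boundary of $K_1$, so $\langle\phi(x),uv^T\rangle=1$ for some unit $x$. This forces $\phi(x)=uv^T$. Thus a semialgebraic subset of the unit sphere of $\mathbb R^k$ is mapped onto the manifold of all such $uv^T$, which has dimension $m+n-2$. Hence $k\ge m+n-1$.

Suppose that $k=m+n-1$. Then this subset has interior points in the sphere. Therefore the 2 by 2 minors of $\phi$ vanish identically, and $\|\phi(x)\|^2=\|x\|^4$. By unique factorization, $\phi(x)=a(x)b(x)^T$, where $a$ and $b$ are homogeneous polynomial vectors whose degrees add up to two. Neither is constant, because every $uv^T$ is attained and $m,n\ge2$. So $b:\mathbb R^k\to\mathbb R^n$ is linear. It is injective, since $\|a(x)\|\,\|b(x)\|=\|x\|^2$. This contradicts $k>n$. □

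## 3. A lower bound on the order

A *factorization of order $k$* for $f_\kappa$ is a pair of semialgebraic maps $P:\Phi_\kappa\to S_k^+$ and $Q:K_\kappa\to S_k^+$ with
$$\langle P(W),Q(A)\rangle=1-\langle W,A\rangle .\tag{3.1}$$
Interchanging $P$ and $Q$ turns a factorization for $f_1$ into one for $f_n$, and conversely. The next result is a form of the factorization theorem of [7].

**Proposition 3.1.** *If $f_\kappa$ has a representation of order $k$, then it has a factorization of order $k$.*

**Proof.** Consider the feasible set $\{(A,y):L(A,y)\succeq0\}$, and let $\Lambda$ be the range of $L$ at a relative interior point. On the affine hull of the feasible set all values of $L$ have range in $\Lambda$, and the compression of $L$ to $\Lambda$ satisfies the Slater condition.

If $W$ is on the boundary of $\Phi_\kappa$, then $1-\langle W,A\rangle$ has minimum zero on the feasible set. By semidefinite programming duality there is $P\in S_k^+$ with $\langle P,L(A,y)\rangle=1-\langle W,A\rangle$ for all feasible $(A,y)$. Convex combinations give such a $P$ for every $W\in\Phi_\kappa$. By semialgebraic selection [2, Chapter 6] we may choose $P=P(W)$, and a feasible $y=y(A)$ for $A\in K_\kappa$, semialgebraically. Let $Q(A)=L(A,y(A))$. □

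Fix a factorization of order $k$. Let $\mathcal M\subset\Phi_\kappa$ be the manifold of matrices with $\kappa$ singular values equal to one and the others zero. A semialgebraic map is $C^2$ on a dense open set [2, Chapter 7]. So there is a nonempty open set $\Omega\subset\mathcal M$ on which $P$ is $C^2$, has constant rank $r$, and has a fixed nonsingular principal submatrix $P_{JJ}$ of order $r$. Taking $A=0$ in (3.1) shows that $r\ge1$. With $R=P_{\cdot J}P_{JJ}^{-1/2}$ we have
$$P(W)=R(W)R(W)^T,\qquad W\in\Omega,$$
where $R:\Omega\to\mathbb R^{k\times r}$ is $C^2$ and has full column rank.

Let $W\in\Omega$ and let $E$ be the range of $P(W)$. For a tangent vector $H$ at $W$, let $D(H)\in\mathbb R^{k\times r}$ be the derivative of $R$ in the direction $H$, with its columns projected onto $E^\perp$. In suitable orthonormal bases,
$$W=\begin{bmatrix}I_\kappa&0\\0&0\end{bmatrix},\qquad H=\begin{bmatrix}H_1&H_3^T\\H_2&0\end{bmatrix},\qquad H_1^T=-H_1,\tag{3.2}$$
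where $H_2$ and $H_3$ are arbitrary. We identify the range of $W^T$ with $\mathbb R^\kappa$.

For a unit vector $v\in\mathbb R^\kappa$ let $Q_v=2Q(Wvv^T)$. By (3.1),
$$\langle P(W'),Q_v\rangle=2-2(Wv)^TW'v,\qquad W'\in\Phi_\kappa .\tag{3.3}$$
In particular $Q_vE=0$. For $W'\in\Omega$, equation (3.3) can be written
$$\|Q_v^{1/2}R(W')\|^2=\|W'v-Wv\|^2+\|(I_n-W'^TW')v\|^2 .$$
All three expressions inside the norms vanish at $W'=W$. Comparing second order terms along a curve with velocity $H$ gives
$$\langle D(H),Q_vD(H)\rangle=\|H_1v\|^2+\|H_2v\|^2+\|H_3v\|^2 .\tag{3.4}$$
When $\kappa=n$ the right hand side is $\|Hv\|^2$, so $D$ is injective.

For a subspace $V\subset\mathbb R^\kappa$ let $F(V)$ be the sum of the ranges of $Q_v$ over all unit $v\in V$. By (3.3),
$$P(W')F(V)=0\quad\text{whenever }W'\in\Phi_\kappa\text{ agrees with }W\text{ on }V.\tag{3.5}$$
The members of $\mathcal M$ which agree with $W$ on $V$ form a submanifold $\mathcal M(V)$. Its tangent space $T(V)$ at $W$ consists of those $H$ for which $H_1$, $H_2$ and $H_3$ vanish on $V$. Differentiating $R(W')^TF(V)=0$ along $\mathcal M(V)$ shows that
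$$\text{the columns of }D(H)\text{ lie in }(E+F(V))^\perp\quad\text{for }H\in T(V).\tag{3.6}$$

A *flag* is a chain of subspaces $0=V_0\subset V_1\subset\cdots\subset V_\kappa=\mathbb R^\kappa$ with $\dim V_j=j$. Given a flag, let
$$G_j=(E+F(V_j))^\perp\quad(0\le j<\kappa),\qquad G_\kappa=0,\qquad d_j=\dim G_{j-1}-\dim G_j .$$
The spaces $G_j$ decrease and $G_0=E^\perp$, so
$$k=r+d_1+\cdots+d_\kappa .\tag{3.7}$$

**Theorem 3.2.** *For every $W\in\Omega$, every flag and $j=1,\ldots,\kappa$,*
$$d_j\ge1\qquad\text{and}\qquad r\,d_j\ge m+n-\kappa-j .$$

**Proof.** Let $v\in V_j$ be a unit vector orthogonal to $V_{j-1}$. Since $Q_vG_j=0$, the space $Q_v^{1/2}G_{j-1}$ has dimension at most $d_j$. By (3.6), the left hand side of (3.4) is a quadratic form of rank at most $rd_j$ on $T(V_{j-1})$. On this space $H_1v$, $H_2v$ and $H_3v$ range independently over spaces of dimensions $\kappa-j$, $m-\kappa$ and $n-\kappa$. This proves the second inequality.

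Now let $W'=W(I_n-2vv^T)$. By (3.5) the range of $P(W')$ lies in $F(V_{j-1})^\perp=E\oplus G_{j-1}$. By (3.3), $\langle P(W'),Q_v\rangle=4$. As $Q_v$ vanishes on $E\oplus G_j$, we must have $G_j\neq G_{j-1}$. □

The same rank $r$ occurs at every step of the flag, and the $d_j$ are integers. These two facts produce the function $\nu$.

**Lemma 3.3.** *Let $a\ge b$, $r$ and $d_1,\ldots,d_b$ be positive integers with $rd_j\ge a-j$ for all $j$. Then*
$$r+d_1+\cdots+d_b\ge\nu(a,b)-1 .$$
*Let $g=\max\{1,\lceil(a-b)/r\rceil\}$ and $e=a-gr$. If equality holds, then*

(a) *$1\le e\le b$, and either $g=1$ or $e=1$;*

(b) *$d_j=g+1$ for $j<e$, and $d_j=g$ for $j\ge e$.*

**Proof.** We have $e\le b$, and $d_j\ge g$ for all $j$. If $e\le0$ then $r\ge\lceil a/g\rceil$, and the sum is at least $\nu(a,b)$. Suppose that $e\ge1$. For $j<e$ we have $a-j>gr$, so $d_j\ge g+1$. Hence
$$r+\sum_jd_j\ \ge\ r+gb+e-1\ \ge\ r+gb+\lceil e/g\rceil-1\ =\ gb+\lceil a/g\rceil-1\ \ge\ \nu(a,b)-1.$$
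Equality in the first step gives (b). Equality in the second gives $g=1$ or $e=1$. □

**Corollary 3.4.** *For $m\ge n\ge1$, every factorization for $f_1$ or $f_n$ has order at least $\nu(m,n)-1$.*

**Proof.** Apply (3.7), Theorem 3.2 and Lemma 3.3 with $\kappa=b=n$ and $a=m$. □

## 4. The minimal order

In this section $\kappa=n$, so $\mathcal M$ consists of the matrices with orthonormal columns. We keep the notation of Section 3. Two lemmas deal with the equality cases of Lemma 3.3. The first compares the forms (3.4) for all $v$ in a plane.

**Lemma 4.1.** *Let $1\le e\le n-1$ and $rg=m-e$, where $r\ge2$ or $g=1$. Then there is no $W\in\Omega$ at which $d_e=d_{e+1}=g$ for every flag.*

**Proof.** Suppose that $W$ is such a point. Fix $V_{e-1}\subset V_{e+1}$, and let $v_1,v_2$ be an orthonormal basis of the orthogonal complement $\Pi$ of $V_{e-1}$ in $V_{e+1}$. Let $N$ be the orthogonal complement of $G_{e+1}$ in $G_{e-1}$, so that $\dim N=2g$.

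For a unit vector $v=\alpha v_1+\beta v_2$ let $C_v$ be the compression of $Q_v$ to $N$. Write $C_1$, $C_2$ and $C_+$ for its values at $v_1$, $v_2$ and $(v_1+v_2)/\sqrt2$. Using a flag with $V_e=V_{e-1}+\mathbb Rv$, we see that $C_v$ vanishes on $G_e\cap N$, which has dimension $g$. Hence
$$\operatorname{rank}C_v\le g .\tag{4.1}$$

For $H\in T(V_{e-1})$ we have
$$Hv_1=\omega Wv_2+z_1,\qquad Hv_2=-\omega Wv_1+z_2,$$
where $\omega\in\mathbb R$ and $z_1,z_2$ lie in $(WV_{e+1})^\perp$. This space has dimension $m-e-1=rg-1$. Every triple $(\omega,z_1,z_2)$ occurs, so we may choose $H$ as a linear function of the triple. Let $B=B(\omega,z_1,z_2)\in N^r$ be $D(H)$ with its columns projected onto $N$. Since $Q_vG_{e+1}=0$, (3.4) and (3.6) give
$$\langle B,C_vB\rangle=(\alpha^2+\beta^2)\omega^2+\|\alpha z_1+\beta z_2\|^2 .\tag{4.2}$$
Thus $B$ is injective. Its range has dimension $2rg-1$, and so is a hyperplane of $N^r$.

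We claim that $C_1+C_2$ is positive definite and that
$$C_v=\alpha^2C_1+\beta^2C_2+\alpha\beta C_3,\qquad C_3=2C_+-C_1-C_2 .\tag{4.3}$$
Let $\Delta$ be the difference of the two sides of the first equation in (4.3). By (4.2), $\langle B,\Delta B\rangle=0$ on the hyperplane, while $\langle B,(C_1+C_2)B\rangle>0$ at its nonzero points.

Suppose that $r\ge2$. For each nonzero $x\in N$ the hyperplane contains a matrix $xc^T$ with $0\ne c\in\mathbb R^r$. Hence $x^T\Delta x=0$ and $x^T(C_1+C_2)x>0$, which proves the claim.

Suppose instead that $g=1$. For a unit vector $y\in\Pi$ let $P_y$ be the compression of $P(W(I_n-2yy^T))$ to $N$. Before compression this matrix has range in $E\oplus N\oplus G_{e+1}$, by (3.5), while $Q_v$ vanishes on $E\oplus G_{e+1}$. So (3.3) gives
$$\langle P_y,C_v\rangle=4(y^Tv)^2 .$$
These functions of $v$ span a space of dimension three. Hence the $P_y$ span the symmetric matrices on the plane $N$. As $\langle P_y,\Delta\rangle=0$ for all $y$, we have $\Delta=0$. Also $C_1$ and $C_2$ are linearly independent positive semidefinite matrices of rank one, so their sum is positive definite. This proves the claim.

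By (4.1) and the claim, there is a basis of $N$ in which the quadratic forms $C_1$ and $C_2$ have matrices $\operatorname{diag}(I_g,0)$ and $\operatorname{diag}(0,I_g)$. Since (4.3) is positive semidefinite for small $\alpha$, and for small $\beta$, of either sign, the diagonal blocks of $C_3$ are zero. Thus
$$C_v=\begin{bmatrix}\alpha^2I_g&\alpha\beta U\\ \alpha\beta U^T&\beta^2I_g\end{bmatrix}.$$
By (4.1), $U$ is orthogonal, and after a further change of basis $U=I_g$.

Let $B_1,B_2\in\mathbb R^{g\times r}$ be the two blocks of $B$ in this basis. The left hand side of (4.2) is $\|\alpha B_1+\beta B_2\|^2$. Therefore
$$\|B_1\|^2=\omega^2+\|z_1\|^2,\qquad \|B_2\|^2=\omega^2+\|z_2\|^2,\qquad\langle B_1,B_2\rangle=z_1^Tz_2 .$$
So $B_i$ depends only on $(\omega,z_i)$, and by dimension it is an isometry onto $\mathbb R^{g\times r}$. Take $\omega=1$ and $z_1=0$. Then the unit vector $B_1(1,0)$ is orthogonal to $B_2(1,z_2)$ for every $z_2$. These matrices span $\mathbb R^{g\times r}$, which is a contradiction. □

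The second lemma needs a neighbourhood of $W$. It uses the fact that a rotation of two columns within their span is the commutator of two motions out of the range of $W$.

**Lemma 4.2.** *Let $n\ge2$ and $r=m-n\ge2$. Then it is impossible that $d_n=1$ for every $W\in\Omega$ and every flag.*

**Proof.** Suppose the contrary, and fix orthonormal vectors $v_1,v_2\in\mathbb R^n$. Call a tangent vector at $W$ *horizontal* if it has the form $z_1v_1^T+z_2v_2^T$ with $z_1,z_2\in\ker W^T$. Note that $\dim\ker W^T=r$.

If $v$ is a unit vector and $z\in\ker W^T$, then $zv^T\in T(v^\perp)$. By (3.6), the columns of $D(zv^T)$ lie in the line $G_{n-1}$ of a flag with $V_{n-1}=v^\perp$. As $D$ is injective,
$$D(zv^T)=x_v(J_vz)^T,$$
where $0\ne x_v\in E^\perp$ and $J_v:\ker W^T\to\mathbb R^r$ is bijective. The vectors $x_1=x_{v_1}$ and $x_2=x_{v_2}$ are independent, because $D$ is injective on the horizontal space, which has dimension $2r$. Taking $v=(v_1+v_2)/\sqrt2$ and using the linearity of $D$ shows that $J_{v_1}$ and $J_{v_2}$ are both multiples of $J_v$. After rescaling $x_2$, we have
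$$D(z_1v_1^T+z_2v_2^T)=x_1(Jz_1)^T+x_2(Jz_2)^T\tag{4.4}$$
with $J$ bijective.

Let $E'(W)=E+\operatorname{span}\{x_1,x_2\}$. This is the span of the columns of $R$ and of its horizontal derivatives. It has constant dimension $r+2$, so it is a $C^1$ field of subspaces on $\Omega$.

Fix $W_0\in\Omega$ and $c\in\mathbb R^r$. Any vector orthogonal to $E'(W_0)$ extends near $W_0$ to a $C^1$ function $h$ with $h(W)\perp E'(W)$. Since $r\ge2$, there is a unit vector $z\in\ker W_0^T$ with $(Jz)^Tc=0$, where $J$ is taken at $W_0$. Consider the horizontal vector fields
$$\xi_i(W)=(I_m-WW^T)zv_i^T,\qquad i=1,2,$$
and let $\partial_i$ denote differentiation along $\xi_i$. A direct calculation gives their Lie bracket at $W_0$:
$$H_0=[\xi_1,\xi_2](W_0)=W_0(v_2v_1^T-v_1v_2^T).$$
This vector is not horizontal.

Near $W_0$ we have $h^TR=0$ and $h^T\partial_iR=0$. Differentiating the first identity and using the second shows that $\partial_ih\perp E$. At $W_0$, (4.4) gives $D(\xi_i)c=0$, so $(\partial_iR)c\in E$. Differentiating the second identity now gives, at $W_0$,
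$$h^T(\partial_1\partial_2R)c=-(\partial_1h)^T(\partial_2R)c=0,\qquad h^T(\partial_2\partial_1R)c=-(\partial_2h)^T(\partial_1R)c=0 .$$
Subtracting, we obtain $h(W_0)^TD(H_0)c=0$.

Here $c$ and $h(W_0)\perp E'(W_0)$ are arbitrary, and $H_0$ does not depend on them. So the columns of $D(H_0)$ lie in $E'(W_0)\cap E^\perp=\operatorname{span}\{x_1,x_2\}$. By (4.4), $D(H_0)=D(H)$ for some horizontal $H$. This contradicts the injectivity of $D$. □

**Theorem 4.3.** *Let $m\ge n\ge2$. On $\mathbb R^{m\times n}$,*
$$\operatorname{ord}(f_1)=\operatorname{ord}(f_n)=\begin{cases}4&\text{if }(m,n)=(3,2),\\ \nu(m,n)&\text{otherwise.}\end{cases}$$

**Proof.** By Proposition 2.1, Remark 2.2, Proposition 3.1 and Corollary 3.4, it is enough to show that a factorization for $f_n$ of order $\nu(m,n)-1$ can exist only if $(m,n)=(3,2)$.

For such a factorization, equality holds in Lemma 3.3, with $a=m$ and $b=n$, at every $W\in\Omega$ and for every flag. The numbers $g$ and $e$ of that lemma depend only on $m$, $n$ and $r$.

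Suppose that $e\le n-1$. Then $d_e=d_{e+1}=g$ and $rg=m-e$. If $r=1$, then $g=m-e>m-n$, and the definition of $g$ gives $g=1$. So Lemma 4.1 applies, and gives a contradiction.

Hence $e=n\ge2$. By Lemma 3.3 we have $g=1$, $r=m-n$, $d_1=2$ and $d_n=1$. Lemma 4.2 forces $r=1$, so $m=n+1$. Finally, Theorem 3.2 gives $m-1\le rd_1=2$. Thus $(m,n)=(3,2)$. □

**Corollary 4.4.** *Let $m\ge n\ge2$. The classical representations of $f_1$ and $f_n$, of order $m+n$, are minimal if and only if $m\le2n+1$ and $(m,n)\ne(3,2)$.*

**Proof.** The term $g=1$ in (1.2) is $m+n$. The term $g=2$ is smaller exactly when $m\ge2n+2$. If $m\le 2n+1$ and $g\ge3$, then $m/g\le n$, so
$$gn+m/g-(m+n)=(g-1)(n-m/g)\ge0.\qquad\square$$

In general $2\sqrt{mn}\le\nu(m,n)\le2\sqrt{mn}+n+1$, the upper bound coming from $g=\lceil\sqrt{m/n}\,\rceil$.

Transfer matrices take complex values, and for these the natural inequalities are Hermitian. Here the argument of Section 3 is already exact.

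**Theorem 4.5.** *Let $m\ge n\ge1$. On $\mathbb C^{m\times n}$, the minimal order of a representation of $f_1$, or of $f_n$, by a real-affine map with Hermitian values is $\nu(m,n)$.*

**Proof.** Replace transposes by conjugate transposes, and use the inner product $\operatorname{Re}\operatorname{tr}(AB^*)$. Propositions 2.1 and 3.1 are unchanged. So are (3.4)–(3.7) for $\kappa=n$, where $H_1$ is now skew-Hermitian, flags are complex, and $r$ and $d_j$ are complex dimensions.

In the proof of Theorem 3.2, the left hand side of (3.4) has real rank at most $2rd_j$. The vector $Hv$ is restricted only by $Hv\perp WV_{j-1}$ and $\operatorname{Re}\,(Wv)^*Hv=0$. So the right hand side has real rank $2(m-j)+1$. Hence $rd_j\ge m-j+1$.

Let $g=\lceil(m-n+1)/r\rceil$ and $e=m-gr\le n-1$. Then $d_j\ge g$ for all $j$, and $d_j\ge g+1$ for $j\le e$. Therefore
$$k\ge r+gn+\max\{e,0\}\ge gn+\lceil m/g\rceil\ge\nu(m,n).\qquad\square$$

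## 5. The sum of the $\kappa$ largest singular values

We return to real matrices. When $1<\kappa<n$, the last space of the chain in Section 3 must carry a whole factorization for a smaller spectral norm.

**Theorem 5.1.** *If $1<\kappa<n\le m$, then*
$$\nu(m+n-\kappa,\kappa-1)+\nu(m-\kappa,n-\kappa)-2\ \le\ \operatorname{ord}(f_\kappa)\ \le\ 2\nu(m,n).$$

**Proof.** The upper bound follows from Proposition 2.1 and the formula
$$f_\kappa(A)=\min\{f_n(B)+\kappa f_1(C):A=B+C\}$$
of [1, Proposition IV.2.3].

For the lower bound take a factorization of order $k$, a point $W\in\Omega$ in the form (3.2), and the coordinate flag. Theorem 3.2 and Lemma 3.3 give
$$r+d_1+\cdots+d_{\kappa-1}\ge\nu(m+n-\kappa,\kappa-1)-1 .$$

For $B,C\in\mathbb R^{(m-\kappa)\times(n-\kappa)}$ with $f_{n-\kappa}(B)\le1$ and $f_1(C)\le1$, let
$$W_B=\operatorname{diag}(I_{\kappa-1},0,B)\in\Phi_\kappa,\qquad A_C=\kappa^{-1}\operatorname{diag}(I_\kappa,C)\in K_\kappa .$$
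By (3.5), $P(W_B)$ vanishes on $F(V_{\kappa-1})$. Since $\langle W,A_C\rangle=1$, the matrix $Q(A_C)$ vanishes on $E$. Now $\mathbb R^k$ is the orthogonal sum of $E$, $F(V_{\kappa-1})$ and $G_{\kappa-1}$. So the identity
$$\langle P(W_B),\kappa Q(A_C)\rangle=1-\langle B,C\rangle$$
remains true when both matrices are compressed to $G_{\kappa-1}$. This is a factorization of order $d_\kappa$ for $f_1$ on $\mathbb R^{(m-\kappa)\times(n-\kappa)}$. By Corollary 3.4, $d_\kappa\ge\nu(m-\kappa,n-\kappa)-1$. The result follows from (3.7) and Proposition 3.1. □

**Corollary 5.2.** *Let $m=n\ge8$. Then $\operatorname{ord}(f_\kappa)>2n$ for $2\le\kappa\le n-2$. If $n$ is even, then*
$$\tfrac{11}{4}n-4\le\operatorname{ord}(f_{n/2})\le4n .$$

**Proof.** Since $\nu(n-\kappa,n-\kappa)=2(n-\kappa)$, the first statement follows from $\nu(2n-\kappa,\kappa-1)>2\kappa+2$. To verify this, note that the term $g=1$ in (1.2) is $2n-1\ge2\kappa+3$. A term with $g\ge2$ is at least
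$$2(\kappa-1)+(g-2)+\frac{n+2}{g}\ \ge\ 2\kappa-4+2\sqrt{n+2}\ >\ 2\kappa+2 .$$

For $n=2\kappa$, the term $g=2$ of $\nu(3\kappa,\kappa-1)$ is at least $7\kappa/2-2$. Every other term is at least $4\kappa-3$, which is no smaller. Theorem 5.1 now gives the second statement. □

So for large square matrices the largest singular value and the sum of all the singular values have representations of the order of (1.1), and no smaller, while the sums with $2\le\kappa\le n-2$ need a strictly larger order. The exact value of $\operatorname{ord}(f_\kappa)$ for $1<\kappa<n$ is left open. All of these bounds concern representations valid for every matrix of the given size. A particular matrix valued function $A(x)$ may have structure which permits a smaller one.

## References

[1] R. Bhatia: Matrix Analysis, Springer, New York, 1997.

[2] L. van den Dries: Tame Topology and O-minimal Structures, Cambridge University Press, Cambridge, 1998.

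[3] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson and R. R. Thomas: Positive semidefinite rank, Mathematical Programming 153 (2015) 133–177.

[4] H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas: Lifting for simplicity: concise descriptions of convex sets, SIAM Review 64 (2022) 866–918.

[5] H. Fawzi and M. Safey El Din: A lower bound on the positive semidefinite rank of convex bodies, SIAM Journal on Applied Algebra and Geometry 2 (2018) 126–139.

[6] M. Fazel, H. Hindi and S. P. Boyd: A rank minimization heuristic with application to minimum order system approximation, Proceedings of the American Control Conference (2001) 4734–4739.

[7] J. Gouveia, P. A. Parrilo and R. R. Thomas: Lifts of convex sets and cone factorizations, Mathematics of Operations Research 38 (2013) 248–264.

[8] M. Kummer: Two results on the size of spectrahedral descriptions, SIAM Journal on Optimization 26 (2016) 589–601.

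[9] T. Lee, Z. Wei and R. de Wolf: Some upper and lower bounds on PSD-rank, arXiv:1407.4308, 2014.

[10] G. Li and K. Shu: Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, 2026.

[11] T. Mignon and N. Ressayre: A quadratic bound for the determinant and permanent problem, International Mathematics Research Notices (2004) 4241–4253.

[12] L. Qi and R. S. Womersley: On extreme singular values of matrix valued functions, Journal of Convex Analysis 3 (1996) 153–166.

[13] J. Saunderson, P. A. Parrilo and A. S. Willsky: Semidefinite descriptions of the convex hull of rotation matrices, SIAM Journal on Optimization 25 (2015) 1314–1343.

[14] C. Scheiderer: Spectrahedral shadows, SIAM Journal on Applied Algebra and Geometry 2 (2018) 26–44.
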